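\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\Ts}{{\it \Theta}^{\rm s}}
\newcommand{\Tr}{{\it \Theta}^{\rm r}}
\newcommand{\pis}{\pi^{\rm s}}
\newcommand{\pir}{\pi^{\rm r}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\LARGE \bf
Equilibria of Epistemic Signaling Games\\
with Many Architectures and Many Attacker Types
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Epistemic signaling games describe cyber deception by a defender who is uncertain about the attacker's belief.
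Sasahara and Sandberg characterized their equilibria for two system architectures, two messages, two attacker types, and symmetric stakes.
This paper characterizes all perfect Bayesian equilibria for any finite numbers of architectures and messages, any additive disguise costs, and any distribution of full-support attacker priors.
The defender's recognition is assumed to be public, and the attacker's action matters only through whether it matches the architecture.
For generic costs and distributions with a positive density, the largest possible number of equilibrium payoff vectors of the defender is one for two architectures, three for three, and infinite for four or more.
\end{abstract}

\section{INTRODUCTION}

A defender who disguises her system pays a cost in order to change what an attacker believes.
Signaling games are the standard description of this trade-off~\cite{Carroll,Pawlick,Xu}.
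Deception games with many candidate targets can be solved by linear programming when they are zero-sum and have a common prior~\cite{Pan}.
A defender, however, seldom knows the attacker's prior.
Gaps between the players' beliefs have been studied through subjective priors in binary hypothesis testing~\cite{Saritas} and through hypergames in moving target defense~\cite{Zhang}.

The closest work is that of Sasahara and Sandberg~\cite{SS}.
They equipped a signaling game with a Mertens-Zamir type structure~\cite{MZ} and listed its perfect Bayesian equilibria (PBE).
Their list covers two architectures, two messages, two attacker types, and a symmetric defender's utility.
It is obtained by enumerating the sign patterns of the two attackers' incentives, and we know of no characterization beyond this setting.

This paper removes these four restrictions.
We keep two features of~\cite{SS}: the defender's recognition is public, and the attacker tries to match the architecture while the defender tries to prevent a match.
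The attacker's priors are assumed to have full support.
Theorem~\ref{thm:main} describes every PBE through a polyhedron that depends only on the costs and a family of polyhedral cones that depend only on the attacker population.
Theorem~\ref{thm:binary} solves the case of two architectures in closed form and contains the list of~\cite{SS}.
Theorem~\ref{thm:count} shows that the binary case is not representative.
For generic costs and populations with a positive density, the sharp bounds on the number of equilibrium payoff vectors of the defender are $1$, $3$, and $\infty$ for two, three, and at least four architectures.
With a common prior, this vector is unique for almost every prior.

Several known ideas are used.
Describing a game by the informed player's payoff vector goes back to Aumann and Maschler~\cite{AM}.
Our polyhedron is the dual feasible region of the uncapacitated facility location problem~\cite{Erlenkotter}.
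Lemmas~\ref{lem:cone} and~\ref{lem:regular} are versions of known facts on inverting choice probabilities, by optimal transport~\cite{GS,CGS,Bonnet} and by substitution arguments~\cite{BGH}.
We prove them in the form needed here.

Sec.~\ref{sec:review} recalls the binary game.
Sec.~\ref{sec:general} formulates the general game and states the results, and Sec.~\ref{sec:conc} concludes.
All proofs are collected in the appendix.

\section{Brief Review: Binary Epistemic Signaling Games}
\label{sec:review}

\subsection{Example: Concealing the Architecture of a Server}

Suppose that a host is a database server, an industrial controller, or a honeypot.
The defender chooses the fingerprint that the host shows to a scanner, and some disguises cost more than others.
The attacker sees the fingerprint and selects a plan, which succeeds only against the architecture for which it was designed.
For the honeypot, the right plan is to withdraw.
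Attackers arrive with different priors, and the defender knows only their distribution.
With two architectures, this is the honeypot example of~\cite{SS}.

\subsection{Known Equilibria}
\label{subsec:known}

In~\cite{SS}, each of the two architectures has a free honest message.
Lying costs $C'>0$, measured in units of the defender's loss from a match.
There are two attacker types, who strictly prefer opposite actions in the absence of information.
Let $\pi_0$ be the probability that the defender assigns to the type who prefers the first action.

Theorems~1 and~2 of~\cite{SS} give separating PBE for $C'\geq1$.
For $C'<1$, they give pooling PBE, one family of partially-separating PBE whose sender's strategy does not depend on $\pi_0$, and six further families labeled (i)--(vi).
Which families occur depends on how $\pi_0$ compares with $C'$ and $1-C'$.

\section{Epistemic Signaling Games with Many Architectures}
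\label{sec:general}

\subsection{Game Model}

The sender (defender) has a type $i\in\Ts=\{1,\ldots,K\}$, $K\geq2$, which is her architecture.
She chooses a message from a finite set $\mM$.
The receiver (attacker) then chooses one of the actions $a_1,\ldots,a_K$.
The utilities are
\[
\begin{aligned}
 u^{\rm s}(i,m,a_j)&=b^{\rm s}_i-L_i\,1[i=j]-C_{im},\\
 u^{\rm r}(i,a_j)&=b^{\rm r}_i+G_i\,1[i=j],
\end{aligned}
\]
where $L_i,G_i>0$ and the other constants are arbitrary.
For $K=2$, this form includes every utility admitted in~\cite{SS}, with or without symmetry.

The receiver's type $r$ lies in an arbitrary measurable space $\Tr$.
It determines a prior $\pir(i|r)>0$, measurable in $r$.
The sender's belief is a probability measure $\pis$ on $\Tr$.
As in~\cite{SS}, it is public and does not depend on $i$.
Define the normalized costs and the receiver's weights by
\[
 c_{im}:=C_{im}/L_i,\qquad w_i(r):=G_i\pir(i|r),
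\]
and put $c^m:=(c_{im})_i$.
We write $\Delta$ for the probability simplex in $\R^K$, $e_i$ for its vertices, $\one$ for the all-ones vector, and $\one_S$ for the indicator vector of $S$.
For a vector $z$, let $z(S):=\sum_{i\in S}z_i$, and let $z_+$ be its positive part.

A sender's strategy is a family $x^m\in\R^K_+$ with $\sum_m x^m=\one$, where $x^m_i$ is the probability that type $i$ sends $m$.
The message $m$ is on-path if $x^m\neq0$.
A \emph{rule} is a measurable map $\rho:\Tr\to\Delta$, and its \emph{share} is $\bar\rho:=\int\rho\,d\pis$.
A receiver's strategy consists of one rule $\rho^m$ for each message.
For $x\in\R^K_+$, put
\[
 B(x,r):=\argmax_i w_i(r)x_i .
\]
A rule is \emph{optimal for $x$} if $\rho(r)$ is supported on $B(x,r)$ for $\pis$-almost every $r$.
Such a rule can be changed on a null set so that this holds for every $r$, and we ignore these changes.

By Bayes' rule, $B(x^m,r)$ is the set of best responses to an on-path message.
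Off-path posteriors are unrestricted, and the posterior proportional to $(1/G_i)_i$ makes all actions optimal.
The PBE of~\cite[Definition~1]{SS} therefore take the following form.

\begin{defin}\label{def:PBE}
The \emph{loss} induced by a receiver's strategy is the vector $\lambda$ with
$\lambda_i:=\min_m(c_{im}+\bar\rho^m_i)$.
A strategy profile is a PBE if $\rho^m$ is optimal for $x^m$ for every $m$, and $c_{im}+\bar\rho^m_i=\lambda_i$ whenever $x^m_i>0$.
In that case $\lambda$ is an \emph{equilibrium loss}.
\end{defin}

Under her own belief, the expected equilibrium utility of sender $i$ is $b_i^{\rm s}-L_i\lambda_i$.

\subsection{Equilibrium Analysis}

We first determine which signals produce a given aggregate response.
For $q\in\Delta$, let $N(q)$ be the set of $x\in\R^K_+$ for which some optimal rule has share $q$.
Let $\mR(q)$ be the set of rules with share $q$ that are optimal for some nonzero vector.

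\begin{lem}\label{lem:cone}
Let $q\in\Delta$.

(a) A vector $x\in\R^K_+$ belongs to $N(q)$ if and only if
\begin{equation}\label{eq:hall}
 \pis\{r:B(x,r)\subseteq S\}\leq q(S),\quad\forall S\subseteq\Ts.
\end{equation}

(b) The set $\mR(q)$ is nonempty, and every rule in $\mR(q)$ is optimal for every vector in $N(q)$.

(c) Take $\rho\in\mR(q)$, and for $q_i>0$ let $\beta_{ij}$ be the essential infimum of $w_i/w_j$ on $\{\rho_i>0\}$.
Then $N(q)$ is the polyhedral cone
\[
 \{x\in\R^K_+: x_j\leq\beta_{ij}x_i\ \text{for all $j$ and all $i$ with }q_i>0\}.
\]
\end{lem}

Next, define $q^m(\lambda):=(\lambda-c^m)_+$ and
\[
 \Lambda:=\{\lambda\in\R^K:\|q^m(\lambda)\|_1\leq1,\ \forall m\in\mM\}.
\]
Equivalently, $\lambda\in\Lambda$ if and only if
\begin{equation}\label{eq:kappa}
 \lambda(S)\leq\kappa(S):=1+\min_m c^m(S),\quad\forall S\neq\emptyset.
\end{equation}
Call $m$ \emph{tight} at $\lambda\in\Lambda$ if $\|q^m(\lambda)\|_1=1$.
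For a tight message, put
\[
 N_m(\lambda):=\{x\in N(q^m(\lambda)):x_i=0\text{ if }\lambda_i<c_{im}\},
\]
and for any other message put $N_m(\lambda):=\{0\}$.
The main result is the following.

\begin{theorem}\label{thm:main}
A PBE exists.
A vector $\lambda$ is an equilibrium loss if and only if
\begin{equation}\label{eq:main}
 \lambda\in\Lambda\quad\text{and}\quad \one\in\sum_{m\in\mM}N_m(\lambda).
\end{equation}
The PBE with loss $\lambda\in\Lambda$ are exactly the strategy profiles such that, for every $m$,
\begin{equation}\label{eq:all}
 \left\{
 \begin{array}{l}
 x^m\in N_m(\lambda),\qquad \bar\rho^m\geq q^m(\lambda),\\
 \rho^m\in\mR(q^m(\lambda))\ \text{ if } x^m\neq0.
 \end{array}\right.
\end{equation}
In particular, the sender's equilibrium strategies with loss $\lambda$ form a polytope, and one receiver's strategy supports all of them.

A separating PBE, in which no message is sent by two types, exists if and only if $(\kappa(\{i\}))_i\in\Lambda$.
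A PBE in which all types send only $m$ exists if and only if $c^m+q\in\Lambda$ for some $q\in\Delta$ with $\one\in N(q)$.
\end{theorem}

Thus the $K$ numbers $\lambda_i$ fix the aggregate response to every on-path message, whatever the size of $\Tr$.
The beliefs enter only through the cones, and once these are known, \eqref{eq:main} is a linear feasibility problem for each $\lambda$.

The possible losses can be described without reference to beliefs.
Call $\lambda\in\Lambda$ \emph{maximal} if no other $\lambda'\in\Lambda$ satisfies $\lambda'\geq\lambda$.
Call a game \emph{traditional} if $\Tr$ is a singleton.

\begin{cor}\label{cor:loss}
Fix the utilities.

(a) Every equilibrium loss is a maximal point of $\Lambda$.
Every maximal point is an equilibrium loss of some traditional game.

(b) In a traditional game with weight $w$, every equilibrium loss maximizes $w^{\sf T}\lambda$ over $\Lambda$.
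It is therefore unique for almost every prior.

(c) Suppose that the sender also has a private recognition $\omega$, which determines her belief $\pis(\cdot|\omega)$, and that the receiver types hold arbitrary beliefs on $(i,\omega)$.
At any equilibrium, the loss vector of each $\omega$ is bounded above by a maximal point of $\Lambda$.
\end{cor}

Public recognition is described informally in~\cite{SS} as the worst case for the defender.
Parts (a) and (c) give a precise version: private recognition does not raise the worst-case value, over all beliefs, of any nondecreasing function of the loss.

As an example, let $\mM=\Ts$ and let every lie cost $C'\in(0,1)$.
By~\eqref{eq:kappa}, the maximal points are $\lambda=C'\one+z$ with $z\geq0$ and $\|z\|_1=1-C'$.
All messages are tight there.
Hence, at every PBE and for all beliefs, $\bar\rho^m=z+C'e_m$ for some such $z$.
This extends the identity $\gamma^{\rm s}=C'$ of~\cite{SS} to any number of architectures.

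\subsection{Closed Form for Two Architectures}

Let $K=2$, with any number of messages.
Subtracting a constant from the costs of type $i$ only shifts $\lambda_i$, so assume $\min_m c_{im}=0$ for both types.
Put $\delta:=\min_m(c_{1m}+c_{2m})$, and let $\mM^\ast$ be the set of minimizers.
Let $\underline c$ and $\overline c$ be the least and greatest values of $c_{1m}$ on $\mM^\ast$.
Let $F$ be the distribution function of $\tau:=w_2/(w_1+w_2)$ under $\pis$, with quantile intervals
\[
 I(s):=\{\xi\in[0,1]:F(\xi-)\leq s\leq F(\xi)\}.
\]

\begin{theorem}\label{thm:binary}
If $\delta>1$, every PBE is separating and has loss $(1,1)$.
If $\delta\leq1$, the equilibrium losses are exactly the vectors with $\lambda_1+\lambda_2=1+\delta$ and
\[
 \Pi\bigl(F(\tfrac12-)+\underline c\bigr)\leq\lambda_1\leq\Pi\bigl(F(\tfrac12)+\overline c\bigr),
\]
where $\Pi$ is the projection onto $[\delta,1]$.
At such a loss, for $m\in\mM^\ast$,
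\[
 N_m(\lambda)=\{\alpha(\xi,1-\xi):\alpha\geq0,\ \xi\in I(\lambda_1-c_{1m})\}.
\]
For $m\notin\mM^\ast$, the cone is $\R_+e_i$ if $\lambda_i=1$ and $c_{im}=0$, and it is $\{0\}$ if there is no such $i$.
\end{theorem}

In the game of Sec.~\ref{subsec:known} with $C'<1$, we have $\delta=\overline c=C'$ and $\underline c=0$.
The function $F$ has two jumps, at $\tau_0<1/2<\tau_1$.
For $0<\pi_0<1$, Theorem~\ref{thm:binary} gives
\[
 \max\{\pi_0,C'\}\leq\lambda_1\leq\min\{1,\pi_0+C'\}.
\]
In the interior of this interval, the two cones are the rays $\xi=\tau_1$ and $\xi=\tau_0$.
This is the belief-independent family of~\cite{SS}.
The left endpoint yields family (i) if $\pi_0\leq C'$, family (iii) and pooling at the first message if $\pi_0\geq C'$, and family (ii) if $\pi_0=C'$.
The right endpoint yields (iv)--(vi) and the other pooling PBE in the same way.

Two further consequences are worth recording.
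First, the interval is an effect of symmetry.
If the two normalized lying costs differ, then $\mM^\ast$ is a singleton and the loss in that game is unique.
Second, at $C'=1$ the two cones are given by $[\tau_1,1]$ and $[0,\tau_0]$, so the sender may lie with a small probability.
The assertion in~\cite[Theorem~1]{SS} that all PBE are separating thus requires $C'>1$.

\subsection{Number of Equilibrium Losses}

We now ask how much multiplicity remains when coincidences, such as equal lying costs, are excluded.

\begin{defin}\label{def:reg}
The belief is \emph{regular} if the law of $(\log(w_i/w_1))_{i\geq2}$ under $\pis$ has a positive density on $\R^{K-1}$.
The cost matrix is \emph{generic} if the following holds for all distinct messages $m_1,\ldots,m_k$ and all nonempty sets $S_1,\ldots,S_k$:
whenever the equations $\lambda(S_l)=1+c^{m_l}(S_l)$ have a common solution, the vectors $\one_{S_l}$ are linearly independent.
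\end{defin}

A linear dependence imposes a nontrivial affine equation on the costs, because the messages are distinct.
Hence all cost matrices outside finitely many hyperplanes are generic.

\begin{lem}\label{lem:regular}
For a regular belief, all rules optimal for a given $x\neq0$ have the same share $D(x)$, and the following hold.

(a) $D_i(x)>0$ if and only if $x_i>0$.

(b) Let $x$ and $x'$ have the same support, on which $x'_i/x_i$ is not constant.
Then $D_i(x')>D_i(x)$ for every $i$ maximizing this ratio, and $D_i(x')<D_i(x)$ for every $i$ minimizing it.

(c) $D$ restricts to a homeomorphism of $\Delta$.
In particular, each $N(q)$ is a ray.
\end{lem}

\begin{theorem}\label{thm:count}
Let the belief be regular and the costs generic.

(a) For any $K$, all PBE in which no message is sent by more than two types have the same loss.
In particular, the equilibrium loss is unique if $K=2$.

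(b) If $K=3$, there are at most three equilibrium losses.

\noindent These results are sharp in the following sense.

(c) For $K=|\mM|=3$, there is a regular belief that gives three equilibrium losses on a nonempty open set of cost matrices.

(d) For $K=|\mM|\geq4$, there is a nonempty open set of cost matrices, each of which admits a regular belief whose equilibrium losses contain a nondegenerate line segment.
Each also admits a regular belief such that, for every $n$, all sufficiently close games with regular beliefs have at least $n$ equilibrium losses.
Here the laws in Definition~\ref{def:reg} are compared in total variation.
\end{theorem}

The examples use \emph{logit beliefs}.
For a positive vector $p$, let $w_i$ be proportional to $p_i/E_i$, where the $E_i$ are independent standard exponential variables.
This belief is regular, and $D_i(x)=p_ix_i/p^{\sf T}x$.
Take $\mM=\Ts$ and the costs $c^\circ$ given by
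\begin{equation}\label{eq:cost}
 c^\circ_{im}=\left\{
 \begin{array}{ll}
 0 & \text{if } i=m,\\
 0.4 & \text{if } m=1,\ i\in\{2,3,4\},\\
 0.2 & \text{if } i=1,\ m\in\{2,3\},\\
 2 & \text{otherwise}.
 \end{array}\right.
\end{equation}
Table~\ref{table:three} lists three PBE for $K=3$ and $p=(2,1,1)$.
In the first row, the other architectures imitate architecture~1.
In the last row, architecture~1 imitates the others.
In the middle row, imitation runs in both directions.
By Corollary~\ref{cor:loss}(b), a generic common prior would give a single loss.
An assessment based on a common prior can therefore hide the dependence of the risk on equilibrium selection.

\begin{table}[t]
\centering
\caption{Three PBE with Three Architectures}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c|c|c|c|}\hline
 $\lambda$ & $x^1$ & $x^2$ & $x^3$\\ \hline
 $(0.5,0.65,0.65)$ & $(1,1,1)$ & $0$ & $0$\\ \hline
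 $(0.6,0.6,0.6)$ & $(0.6,0.4,0.4)$ & $(0.2,0.6,0)$ & $(0.2,0,0.6)$\\ \hline
 $(0.7,0.5,0.5)$ & $0$ & $(0.5,1,0)$ & $(0.5,0,1)$\\ \hline
\end{tabular}
\label{table:three}
\end{table}

\section{Conclusion}
\label{sec:conc}

For matching payoffs, full-support priors, and public recognition, we have characterized all PBE of epistemic signaling games with finitely many architectures and messages and an arbitrary attacker population.
For generic costs and regular beliefs, we have also found the sharp bounds on the number of equilibrium losses.
For private recognition, we have obtained only the worst-case bound in Corollary~\ref{cor:loss}(c), and the equilibria remain to be characterized.

\appendix

\begin{proof}
\emph{Proof of Lemma~\ref{lem:cone}:}
(a) An optimal rule puts all its mass on $S$ when $B(x,r)\subseteq S$, so~\eqref{eq:hall} is necessary.
Conversely, let $\nu_B:=\pis\{B(x,r)=B\}$.
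By the supply-demand theorem~\cite{Gale}, each mass $\nu_B$ can be divided among the elements of $B$, with each $i$ receiving $q_i$ in total, if and only if $\sum_{B\subseteq S}\nu_B\leq q(S)$ for all $S$.
The proportions of such a division define an optimal rule with share $q$.

(b) Let $T$ be the support of $q$.
For $v\in\R^T$, put $h_r(v):=\max_{i\in T}(\log w_i(r)+v_i)$ and
\[
 \Phi(v):=\int\bigl(h_r(v)-h_r(0)\bigr)d\pis-\sum_{i\in T}q_iv_i .
\]
The integrand is bounded by $\|v\|_\infty$.
The function $\Phi$ is convex and is unchanged when a constant is added to $v$.
For nonconstant $v$, dominated convergence gives
\[
 \lim_{t\to\infty}\Phi(tv)/t=\max_{i\in T} v_i-\sum_{i\in T}q_iv_i>0 .
\]
Hence $\Phi$ has a minimizer $v$.
Put $x_i=e^{v_i}$ on $T$ and $x_i=0$ elsewhere.
The one-sided derivative of $\Phi$ at $v$ in the direction $-\one_{S\cap T}$ is $q(S)-\pis\{B(x,r)\subseteq S\}$, and it is nonnegative.
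By (a), $x\in N(q)$, so $\mR(q)\neq\emptyset$.

Now let $\rho$ and $\rho'$ have share $q$ and be optimal for nonzero vectors $x$ and $x'$, respectively.
Both rules are supported on $T$ almost everywhere.
Both vectors are positive on $T$, since $B(x,r)$ lies in the support of $x$.
The functions
\[
\begin{aligned}
 A&:=\textstyle\sum_{i\in T}(\rho_i-\rho'_i)\log(w_ix_i),\\
 A'&:=\textstyle\sum_{i\in T}(\rho'_i-\rho_i)\log(w_ix'_i)
\end{aligned}
\]
are nonnegative almost everywhere.
Their sum $\sum_{i\in T}(\rho_i-\rho_i')\log(x_i/x_i')$ has integral zero.
Thus $A'=0$ almost everywhere, which means that $\rho$ is optimal for $x'$.
Every rule is optimal for the zero vector, so (b) follows.

(c) By (b), $x\in N(q)$ if and only if $\rho$ is optimal for $x$.
This means that $x_j\leq(w_i/w_j)x_i$ almost everywhere on $\{\rho_i>0\}$ for all $i$ and $j$.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:main}:}
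For each $x$, the set $\{q:x\in N(q)\}$ is nonempty and convex.
This correspondence has a closed graph.
Indeed, $B(x,r)\subseteq S$ is an open condition on $x$, so the left side of~\eqref{eq:hall} is lower semicontinuous by Fatou's lemma.
Map a pair consisting of a sender's strategy $(x^m)_m$ and shares $(q^m)_m$ to the sender's best responses to these shares and to the product of the sets $\{q:x^m\in N(q)\}$.
Kakutani's theorem gives a fixed point.
Choosing optimal rules with the resulting shares gives a PBE.

Consider any PBE, with loss $\lambda$.
The definition of $\lambda$ gives $\bar\rho^m\geq q^m(\lambda)$ for all $m$, so $\lambda\in\Lambda$.
Let $x^m\neq0$.
If $x^m_i>0$, then $\lambda_i-c_{im}=\bar\rho^m_i\geq0$.
If $x^m_i=0$, then $\bar\rho^m_i=0$, and hence $q^m_i(\lambda)=0$.
Therefore $\bar\rho^m=q^m(\lambda)$, the message is tight, and~\eqref{eq:all} holds.

Conversely, suppose that~\eqref{eq:all} holds.
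Each $\rho^m$ is optimal for $x^m$ by Lemma~\ref{lem:cone}(b).
Moreover, $c_{im}+\bar\rho^m_i\geq\lambda_i$, with equality if $x^m_i>0$.
Since every type sends some message, the profile is a PBE with loss $\lambda$.

Given~\eqref{eq:main}, choose $\rho^m\in\mR(q^m(\lambda))$ for tight $m$, and any constant rule dominating $q^m(\lambda)$ for the other messages.
This receiver's strategy satisfies~\eqref{eq:all} together with every decomposition of $\one$ in~\eqref{eq:main}.
These decompositions form a polytope by Lemma~\ref{lem:cone}(c).

At a separating PBE, a message $m$ sent by $i$ has share $e_i$.
Thus $\lambda_i=1+c_{im}\geq\kappa(\{i\})$, and equality holds by~\eqref{eq:kappa}.
Conversely, let $\lambda=(\kappa(\{i\}))_i\in\Lambda$.
A cheapest message $m$ of type $i$ then has $q^m(\lambda)=e_i$, so these messages are distinct and $e_i\in N_m(\lambda)$.
The claim on pooling is the case $x^m=\one$ of~\eqref{eq:all}.
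\end{proof}

\begin{proof}
\emph{Proof of Corollary~\ref{cor:loss}:}
(a) For $\lambda\in\Lambda$ and tight $m$, put $S_m:=\{i:\lambda_i\geq c_{im}\}$.
The coordinate $\lambda_i$ can be raised within $\Lambda$ exactly when $i$ lies in none of these sets.
Since $\Lambda$ is closed under lowering coordinates, $\lambda$ is maximal exactly when the sets $S_m$ cover $\Ts$.
This holds under~\eqref{eq:main}.
Conversely, if they cover $\Ts$, let $k_i\geq1$ be the number of them that contain $i$.
Take a single receiver type with $w$ proportional to $(k_i)_i$.
For tight $m$, let $x^m_i=1[i\in S_m]/k_i$.
The best responses to $x^m$ form the set $S_m$, which contains the support of $q^m(\lambda)$.
Hence $x^m\in N_m(\lambda)$, and these vectors sum to $\one$.

(b) Take a PBE with loss $\lambda$, and let $\lambda'\in\Lambda$.
Then
\[
\begin{aligned}
 w^{\sf T}\lambda'&\leq\sum_m\sum_i w_ix^m_i\bigl(c_{im}+q^m_i(\lambda')\bigr)\\
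 &\leq\sum_m\Bigl(\sum_i w_ix^m_ic_{im}+\max_i w_ix^m_i\Bigr)=w^{\sf T}\lambda .
\end{aligned}
\]
The polyhedron $\Lambda$ contains no line, so the maximizer is unique unless $w$ is orthogonal to one of its finitely many edges.

(c) Let $\lambda$ be the loss of $\omega$.
The shares computed under $\pis(\cdot|\omega)$ are probability vectors dominating $q^m(\lambda)$, so $\lambda\in\Lambda$.
As $\Lambda$ is closed and bounded above, $\lambda$ lies below a maximal point.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:binary}:}
By~\eqref{eq:kappa}, $\Lambda$ is defined by $\lambda_1\leq1$, $\lambda_2\leq1$, and $\lambda_1+\lambda_2\leq1+\delta$.
If $\delta>1$, its only maximal point is $(1,1)$.
A message sent by both types would force $\lambda_1+\lambda_2\geq1+\delta>2$, so every PBE is separating.

Let $\delta\leq1$.
The maximal points satisfy $\lambda_1+\lambda_2=1+\delta$ and $\delta\leq\lambda_1\leq1$.
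At these points, every $m\in\mM^\ast$ has $c^m\leq\lambda$ and is tight.
The receiver strictly prefers $a_1$ at $x=(\xi,1-\xi)$ exactly when $\tau<\xi$.
Thus~\eqref{eq:hall} reads $\xi\in I(q_1)$, which gives the stated cone.
If $m\notin\mM^\ast$ is tight, it cannot satisfy $c^m\leq\lambda$.
Then $\lambda_j<c_{jm}$ for one type $j$, and $\lambda_i=1+c_{im}$ for the other type $i$.
This forces $\lambda_i=1$ and $c_{im}=0$, and the cone is $\R_+e_i$.
Conversely, $\lambda_i=1$, $c_{im}=0$, and $m\notin\mM^\ast$ imply $c_{jm}>\delta=\lambda_j$, which gives the same cone.

The sum of the cones contains $\one$ exactly when some cone has a ray with $\xi\leq1/2$ and some cone has a ray with $\xi\geq1/2$.
The interval $I(s)$ meets $[0,1/2]$ exactly when $s\leq F(1/2)$.
If $\lambda_1=\delta$, a free message of type~2 provides the ray $\xi=0$.
Hence the first requirement is $\lambda_1\leq\max\{\delta,F(1/2)+\overline c\}$.
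Symmetrically, the second is $\lambda_1\geq\min\{1,F(1/2-)+\underline c\}$.
\end{proof}

\begin{proof}
\emph{Proof of Lemma~\ref{lem:regular}:}
For $x\neq0$, ties have probability zero, so $D$ is well defined and continuous.
Every nonempty open set of weight ratios has positive probability, which gives (a).

For (b), let $i$ maximize $x_i'/x_i$.
Every weight that selects $i$ at $x$ also selects $i$ at $x'$.
Choose $j$ with a smaller ratio.
Consider the weights for which $w_jx_j$ slightly exceeds $w_ix_i$ and all other components are small.
They form an open set, and they select $j$ at $x$ and $i$ at $x'$.
Hence $D_i(x')>D_i(x)$.
Exchanging $x$ and $x'$ gives the other claim.

Finally, $D$ is injective on $\Delta$ by (a) and (b), and it is surjective by Lemma~\ref{lem:cone}(b).
Compactness gives (c).
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:count}(a):}
Say that a PBE \emph{uses} a nonempty set $S$ if $S$ is the support of some $x^m$.
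Then $\lambda(S)=1+c^m(S)=\kappa(S)$.
By genericity, $c^m(S)$ has a unique minimizer $m_S$, so $m=m_S$.
Write $x^S$ for this vector, and put $x^S=0$ if $S$ is not used.
Thus $\sum_Sx^S=\one$, and for a used set,
\begin{equation}\label{eq:used}
 D_i(x^S)=\lambda_i-c_{im_S}>0,\quad\forall i\in S.
\end{equation}
Consider two PBE, and mark the second with primes.
Put $d:=\lambda'-\lambda$.
By~\eqref{eq:kappa},
\begin{equation}\label{eq:sign}
 \left\{\begin{array}{ll}
 d(S)\leq0 & \text{if the first PBE uses }S,\\
 d(S)\geq0 & \text{if the second PBE uses }S.
 \end{array}\right.
\end{equation}

Suppose that both PBE use only sets of size at most two, and that $\eta:=\|d\|_\infty>0$.
Let $P:=\{i:d_i=\eta\}$ and $Q:=\{j:d_j=-\eta\}$.
By~\eqref{eq:sign}, every set used in the first PBE that meets $P$ is a pair $\{i,j\}$ with $i\in P$ and $j\in Q$.
The same holds for every set used in the second PBE that meets $Q$.
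In particular, both $P$ and $Q$ are nonempty.
Let $\mathcal E$ be the bipartite graph formed by all these pairs.

Each edge $S$ has $d(S)=0$, so both losses solve $\lambda(S)=1+c^{m_S}(S)$.
Since both lie in $\Lambda$, the vectors $\lambda-c^{m_S}$ and $\lambda'-c^{m_S}$ are nonnegative on $S$ and nonpositive elsewhere.
By~\eqref{eq:used}, at least one of them is positive on all of $S$.
Distinct edges therefore have distinct messages.
The indicator vectors of the edges of an even cycle are linearly dependent, so genericity implies that $\mathcal E$ is a forest.

For an edge $S=\{i,j\}$ with $i\in P$, we have $\lambda_i-c_{im_S}+\eta/2\in(0,1)$.
Let $\gamma_S$ be the ratio $z_i/z_j$ of a vector $z$ with support $S$ for which $D_i(z)$ equals this number.
By~\eqref{eq:used} and Lemma~\ref{lem:regular}(b), $x^S_i<\gamma_Sx^S_j$ if the first PBE uses $S$, and $x'^S_i>\gamma_Sx'^S_j$ if the second does.
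Since $\mathcal E$ is a forest, there are positive numbers $y_k$, $k\in P\cup Q$, with $y_j=\gamma_Sy_i$ on every edge.
Summing over the edges gives
\[
\begin{aligned}
 y(P)&=\textstyle\sum_S y_ix^S_i<\sum_S y_jx^S_j\leq y(Q),\\
 y(Q)&=\textstyle\sum_S y_jx'^S_j<\sum_S y_ix'^S_i\leq y(P),
\end{aligned}
\]
which is a contradiction.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:count}(b):}
We keep the notation above and abbreviate $\{i,j\}$ to $ij$ and $\{1,2,3\}$ to $g$.
Call a PBE \emph{full} if it uses $g$.
Call a full PBE \emph{folded at $i$} if, for both $j\neq i$, it uses $ij$ and $x^{ij}_i<x^{ij}_j$.
By (a), the PBE that are not full account for at most one loss.
We show that the same is true of the folded PBE, and of the full PBE that are not folded.

\emph{Step 1: All folded PBE have the same loss.}
For a PBE folded at $i$, the three independent equations $\lambda(S)=\kappa(S)$, for $S=g$ and the two pairs containing $i$, determine the loss.
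It remains to exclude PBE folded at different types.
Suppose that the first is folded at $1$ and the second at $3$.
Both use $g$ and $13$, so $d_2=0$.
The first uses $12$, so $d_1\leq0$ by~\eqref{eq:sign}.
Then~\eqref{eq:used} and Lemma~\ref{lem:regular}(b) give
$x'^{13}_1/x'^{13}_3\leq x^{13}_1/x^{13}_3<1$.
This contradicts the second PBE being folded at $3$.

\emph{Step 2: Of two full PBE with different losses, one is folded.}
Write $z:=x^g$, $z':=x'^g$, and $t_i:=z_i'/z_i$.
We have $D(z')-D(z)=d\neq0$ and $d(g)=0$.
By Lemma~\ref{lem:regular}(b), every maximizer of $t_i$ has $d_i>0$, and every minimizer has $d_i<0$.
After relabeling the types and exchanging the two PBE if necessary, there are two cases.

\emph{Case 1: $d_1>0$ and $d_2,d_3<0$.}
By~\eqref{eq:sign}, type~1 uses only $g$ in the first PBE, so $z_1=1$.
In the second, each type $j\in\{2,3\}$ uses only $g$ and $1j$.
Type~1 is the only maximizer of $t_i$, so $z_j'\leq t_j<t_1=z_1'$.
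Hence
\[
 x'^{1j}_j=1-z_j'>1-z_1'\geq x'^{1j}_1,\quad j=2,3,
\]
and the second PBE is folded at $1$.

\emph{Case 2: $d_1>d_2=0>d_3$.}
Here $t_1>t_2>t_3$.
Exchanging both the PBE and the labels $1$ and $3$ preserves the case and inverts $t_2$.
We may therefore assume $t:=t_2\leq1$.
By~\eqref{eq:sign}, type~1 in the first PBE and type~3 in the second use only $g$ and $13$.
Since $z_3'<tz_3\leq1$, the second PBE uses $13$.
It cannot also use $\{2\}$, by genericity and $\one_g=\one_{13}+\one_{\{2\}}$.
Nor can it use $23$, by~\eqref{eq:sign}.
Hence $x'^{12}_2=1-z_2'\geq1-t$.

Put $\gamma:=x'^{13}_1/x'^{13}_3$.
If the first PBE uses $13$, its corresponding ratio is smaller than $\gamma$, because $d_1>0$.
Whether or not it does,
$1-z_1=x^{13}_1\leq\gamma x^{13}_3\leq\gamma(1-z_3)$.
Using $z_1'>tz_1$, we obtain
\[
\begin{aligned}
 x'^{12}_1+\gamma(1-z_3')&\leq1-z_1'<(1-t)+t(1-z_1)\\
 &\leq(1-t)+t\gamma(1-z_3).
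\end{aligned}
\]
On the other hand, $z_3'<tz_3$ gives $1-z_3'>(1-t)+t(1-z_3)$.
Therefore
\[
 x'^{12}_1+\gamma(1-t)<1-t .
\]
This forces $t<1$, $\gamma<1$, and $x'^{12}_1<1-t\leq x'^{12}_2$.
The second PBE is thus folded at $1$.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:count}(c):}
For a logit belief, $N(q)$ is the ray through $q/p$, where division is coordinatewise.
Thus~\eqref{eq:main} says that $\lambda\in\Lambda$ and that $p$ is a nonnegative combination of the tight vectors $q^m(\lambda)$.
Take $p=(2,1,1)$ and the losses in Table~\ref{table:three}.
We check each one at $c^\circ$ and show that it persists for nearby costs.

In the first row, $q^1=p/4$ and $\|q^2\|_1=\|q^3\|_1=0.95$.
This PBE persists with $\lambda=c^1+p/4$.

In the second row, $q^1=(0.6,0.2,0.2)$, $q^2=(0.4,0.6,0)$, and $q^3=(0.4,0,0.6)$.
These vectors are linearly independent, and $p=2q^1+q^2+q^3$.
The three tightness equations form a nonsingular linear system in $\lambda$.
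For nearby costs, its solution moves continuously and the three coefficients stay positive.

In the third row, $q^2=(0.5,0.5,0)$, $q^3=(0.5,0,0.5)$, $p=2q^2+2q^3$, and $\|q^1\|_1=0.9$.
For nearby costs, the tightness of messages $2$ and $3$ determines $\lambda_2$ and $\lambda_3$ from $\lambda_1$.
The remaining condition is
\[
 \sum_{m=2,3}\frac{\lambda_1-c_{1m}}{1-\lambda_1+c_{1m}}=2 .
\]
The left side is continuous and strictly increasing in $\lambda_1$ near $0.7$, so the root persists.
\end{proof}

\begin{proof}
\emph{Proof of Theorem~\ref{thm:count}(d):}
Let $c$ be close to $c^\circ$ in~\eqref{eq:cost}.
For $i\geq5$, set $\lambda_i=1+c_{ii}$, $x^i=e_i$, and $p_i=1$.
These types and their messages do not interact with the others, so we display only the first four coordinates.

\emph{Step 1: A segment in $\Lambda$.}
Choose $\lambda(0)$ near $(0.7,0.5,0.5,0.5)$, with first coordinate $0.7$, so that messages $1$, $2$, and $3$ are tight.
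Message~$4$ is then not tight.
Put $d:=(1,-1,-1,1)$ and $\lambda(s):=\lambda(0)+sd$.
For small $s$, we have $\lambda(s)\in\Lambda$ with the same tight messages, and
\[
\begin{gathered}
 q^1(s)=q^1+sd,\qquad q^2(s)=q^2+s(e_1-e_2),\\
 q^3(s)=q^3+s(e_1-e_3).
\end{gathered}
\]
At $c^\circ$, these vectors are $q^1=(0.7,0.1,0.1,0.1)$, $q^2=(0.5,0.5,0,0)$, and $q^3=(0.5,0,0.5,0)$.

\emph{Step 2: A logit belief that solves~\eqref{eq:main} to first order.}
Let $\nu$ be orthogonal to $q^1,q^2,q^3$, with $\nu_1=1$.
Define $\alpha$ by
\begin{equation}\label{eq:tangent}
 \nu^{\sf T}\bigl(\alpha d+(e_1-e_2)+(e_1-e_3)\bigr)=0 .
\end{equation}
At $c^\circ$, we have $\nu=(1,-1,-1,-5)$ and $\alpha=2$.
Hence $\alpha$ is well defined and positive for nearby $c$.
Put $p:=\alpha q^1+q^2+q^3$.
There are unique smooth functions $\alpha_1(s)$ and $\alpha_3(s)$ for which
\[
 y(s):=p-\alpha_1(s)q^1(s)-\alpha_3(s)q^3(s)
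\]
vanishes in coordinates $3$ and $4$.
They satisfy $\alpha_1(0)=\alpha$, $\alpha_3(0)=1$, and $y(0)=q^2$.
Put $\phi:=y_1/(y_1+y_2)$ and $u_0:=q^2_1$.

Differentiating and using~\eqref{eq:tangent} gives $\nu^{\sf T}\dot y(0)=\nu^{\sf T}(e_1-e_2)$.
So $\dot y(0)-(e_1-e_2)$ is supported on $\{1,2\}$ and orthogonal to $\nu$.
It is therefore a multiple of $q^2$.
It follows that
\begin{equation}\label{eq:phi}
 \phi(0)=u_0,\qquad\dot\phi(0)=1 .
\end{equation}

\emph{Step 3: Changing one response only.}
Parameterize the logit types by $U:=E_1/(E_1+E_2)$ and $V:=(E_i/E_1)_{i\geq3}$.
These are smooth coordinates for the weight ratios.
They have a continuous positive density $f$ on $(0,1)\times(0,\infty)^{K-2}$, and $U$ is uniform.
Choose a compact box $J\times W$ of positive volume, with $u_0$ in the interior of $J$, on which $a_4$ is the only best response to $q^1(s)/p$ for all small $s$.
It suffices to make $E_4/E_1$ small on $W$.

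Let $\psi$ be a $C^1$ function that vanishes outside $J$ and satisfies $\sup|\dot\psi|<{\rm vol}(W)\min_{J\times W}f$.
Then
\[
 f(u,v)+\dot\psi(u)\,1[v\in W]/{\rm vol}(W)
\]
is a positive probability density, so it defines a regular belief.
It has the same $V$-marginal as $f$, gives the box the same mass, and agrees with $f$ outside the box.
Under this belief, we therefore still have $D(q^m(s)/p)=q^m(s)$ for $m=1,3$.
In contrast,
\[
 D_1(y(s)/p)=\pis\{U<\phi(s)\}=\phi(s)+\psi(\phi(s)).
\]
By Theorem~\ref{thm:main} and Lemma~\ref{lem:regular}(c), for small $s$ the vector $\lambda(s)$ is an equilibrium loss exactly when the gap
\[
 \phi(s)+\psi(\phi(s))-u_0-s
\]
is zero.

\emph{Step 4: Prescribing the gap.}
Let $h$ be any $C^1$ function with $h(0)=\dot h(0)=0$.
By~\eqref{eq:phi}, the function
\[
 \psi_0(u):=u_0+\phi^{-1}(u)+h(\phi^{-1}(u))-u
\]
is defined near $u_0$ and vanishes there together with its derivative.
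Take a smooth compactly supported $\chi$ equal to one near zero, and put $\psi(u):=\psi_0(u)\chi((u-u_0)/\epsilon)$.
Then $\sup|\dot\psi|\to0$ as $\epsilon\to0$, so $\psi$ is admissible in Step~3 for small $\epsilon$.
The gap now equals $h(s)$ near $s=0$.
The choice $h=0$ gives a segment of equilibrium losses.

For the last claim, take $h(s)=s^3\sin(1/s)$, which changes sign infinitely often.
Consider a nearby game with a regular belief, and mark its objects with tildes.
Define $\tilde\lambda(s)$ as in Step~1.
Let $\tilde x^1(s)$ be the multiple of $\tilde D^{-1}(\tilde q^1(s))$ whose fourth coordinate is $1$.
Let $\tilde x^3(s)$ be the multiple of $\tilde D^{-1}(\tilde q^3(s))$ whose third coordinate is $1-\tilde x^1_3(s)$.
Put $\tilde x^2(s):=\one-\tilde x^1(s)-\tilde x^3(s)$.

Convergence in total variation implies that $\tilde D\to D$ uniformly on $\Delta$.
Since $D^{-1}$ is uniformly continuous, also $\tilde D^{-1}\to D^{-1}$ uniformly.
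Hence, on a small closed interval around zero, the three vectors remain a sender's strategy with the same supports.
The continuous function $\tilde D_1(\tilde x^2(s))-\tilde q^2_1(s)$ converges to $h$ uniformly on this interval.
Any $n$ sign changes of $h$ thus persist in all sufficiently close games.
Each resulting zero gives an equilibrium loss $\tilde\lambda(s)$ by Theorem~\ref{thm:main}, and these losses are distinct.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Carroll}
T.~E. Carroll and D.~Grosu, ``A game theoretic investigation of deception in network security,'' \emph{Security and Communication Networks}, vol.~4, no.~10, 2011.

\bibitem{Pawlick}
J.~Pawlick, E.~Colbert, and Q.~Zhu, ``Modeling and analysis of leaky deception using signaling games with evidence,'' arXiv:1804.06831, 2018.

\bibitem{Xu}
Y.~Xu, Y.~Chen, L.~Wang, Z.~Cheng, and X.~Hu, ``Optimal honeypot ratio and convergent fictitious-play learning in signaling games for CPS defense,'' arXiv:2507.11113, 2025.

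\bibitem{Pan}
L.~Pan, Y.~Guan, D.~Shishika, and P.~Tsiotras, ``Asymmetric-information resource allocation games: An LP approach to purposeful deception,'' arXiv:2604.25070, 2026.

\bibitem{Saritas}
S.~Sar{\i}ta\c{s}, S.~Gezici, and S.~Y\"uksel, ``Hypothesis testing under subjective priors and costs as a signaling game,'' arXiv:1906.04577, 2019.

\bibitem{Zhang}
H.~Zhang, Z.~Cheng, G.~Chen, and K.~H. Johansson, ``Bayesian hypergame approach to equilibrium stability and robustness in moving target defense,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2024.

\bibitem{SS}
H.~Sasahara and H.~Sandberg, ``Epistemic signaling games for cyber deception with asymmetric recognition,'' arXiv:2103.03287, 2021.

\bibitem{MZ}
J.-F. Mertens and S.~Zamir, ``Formulation of Bayesian analysis for games with incomplete information,'' \emph{International Journal of Game Theory}, vol.~14, 1985.

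\bibitem{AM}
R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.

\bibitem{Erlenkotter}
D.~Erlenkotter, ``A dual-based procedure for uncapacitated facility location,'' \emph{Operations Research}, vol.~26, no.~6, 1978.

\bibitem{GS}
A.~Galichon and B.~Salani\'e, ``Cupid's invisible hand: Social surplus and identification in matching models,'' \emph{Review of Economic Studies}, vol.~89, no.~5, 2022.

\bibitem{CGS}
K.~X. Chiong, A.~Galichon, and M.~Shum, ``Duality in dynamic discrete-choice models,'' \emph{Quantitative Economics}, vol.~7, no.~1, 2016.

\bibitem{Bonnet}
O.~Bonnet, A.~Galichon, Y.-W. Hsieh, K.~O'Hara, and M.~Shum, ``Yogurts choose consumers? Estimation of random-utility models via two-sided matching,'' arXiv:2111.13744, 2021.

\bibitem{BGH}
S.~Berry, A.~Gandhi, and P.~Haile, ``Connected substitutes and invertibility of demand,'' \emph{Econometrica}, vol.~81, no.~5, 2013.

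\bibitem{Gale}
D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific Journal of Mathematics}, vol.~7, no.~2, 1957.

\end{thebibliography}

\end{document}
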